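# A Short Proof That Minimal Nonlinear Distortion Resolves the Trivial Indeterminacies of Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence alone cannot distinguish the sources of a nonlinear mixture from component-wise functions of them. Zhang and Chan (2008) proved that their "minimal nonlinear distortion" (MND) principle selects particular functions: for additive and for cubic mixing mappings, each output is a multiple of the first principal component of an explicit vector depending on one source. In this paper we give one short proof of both results. We condition the observations on a single source and apply the Cauchy-Schwarz inequality, whose equality case is the desired conclusion. The argument needs neither a lemma on optimal rank-one reconstruction nor an expansion of the squared error in terms of the mixing model. Moreover, it applies to every mixture with finite second moments, and it gives the minimum distortion and all the minimizers.

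**Keywords:** nonlinear ICA, minimal nonlinear distortion, trivial indeterminacy, conditional mean, principal component

## 1. Introduction

Nonlinear independent component analysis (ICA) looks for a transformation of the observed data whose outputs are mutually independent, in the hope of recovering the sources behind the data. However, the problem has many solutions (Hyvärinen and Pajunen, 1999). Even when the sources have been separated, each output can be replaced by a function of itself without losing independence. This freedom is called the trivial indeterminacy.

To choose among the solutions, Zhang and Chan (2008) introduced the minimal nonlinear distortion (MND) principle, which favors outputs from which an affine mapping reconstructs the observations well. Their main theoretical result describes how MND settles the trivial indeterminacy. It has two parts: Theorem 1, for sums of distorted sources, and Theorem 2, for polynomial mixtures of degree 3.

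The original proofs, in their Appendices C–E, are the only ones we know of. They first establish a lemma on the best reconstruction of a random vector from one variable. Each mixing model is then substituted into the squared error, which is expanded and rearranged until the lemma applies. In the cubic case this means following the cross terms of a squared multivariate polynomial through a long chain of identities, and then completing a new square.

Here we avoid both the lemma and the expansions. An output that depends on one source is correlated with the observations only through their conditional mean given that source. One line of inequalities then identifies the best output, whatever the mixing mapping is. The two theorems follow by reading off this conditional mean.

Section 2 gives the setting and discusses related work, Section 3 states the results, and the appendices contain the complete proofs.

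## 2. Nonlinear ICA and the MND Principle

In this section we fix the notation and then explain where the ingredients of the proof come from.

### 2.1 The Model

Let $s_1,\dots,s_n$ be mutually independent, non-constant sources. We observe $\mathbf{x}=\mathcal{F}(\mathbf{s})\in\mathbb{R}^n$, and a separation system produces the outputs $\mathbf{y}=(y_1,\dots,y_n)^T$. As in the original mean square analysis, $\mathbf{x}$ and $\mathbf{y}$ are understood to have finite second moments. All functions are measurable, and equalities between random variables hold almost surely.

### 2.2 The Measure of Distortion

The nonlinear distortion of a solution is the error of the best affine reconstruction of the observations:

$$
R_{MSE}=\min_{\mathbf{A},\,\mathbf{c}}\;E\{\|\mathbf{x}-\mathbf{A}\mathbf{y}-\mathbf{c}\|^2\}. \tag{1}
$$

Nonlinear ICA with MND minimizes $I(\mathbf{y})+\lambda R_{MSE}$, where $I(\mathbf{y})$ is the mutual information of the outputs and $\lambda>0$. When the outputs are functions of distinct sources, $I(\mathbf{y})=0$, so only $R_{MSE}$ matters.

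We use the usual definition of a principal component. For a random vector $\mathbf{d}$ with finite second moments, a *first principal component* (first PC) is a variable $\mathbf{u}^T(\mathbf{d}-E\{\mathbf{d}\})$ whose variance is largest among all unit vectors $\mathbf{u}$. One exists because the unit sphere is compact. If several directions tie, each of them gives a first PC.

### 2.3 Relation to Previous Works

Theorems 1 and 2 below are due to Zhang and Chan (2008). So is the identity from which we start, Eq. 5, which is their Eq. 6. They used it to derive learning rules, but not in the proofs of the two theorems. We derive it again in Appendix A.

It is classical that, among all functions of one variable, the conditional mean is the most correlated with a given target (Rényi, 1959). This fact underlies the alternating conditional expectations method of Breiman and Friedman (1985). The centered conditional means given single independent variables are the first-order terms in the decomposition of Hoeffding (1948).

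Closest to our argument is the view of sliced inverse regression (Li, 1991) taken by Chen and Li (1998). They maximize a correlation over both a transformation of a scalar variable and a projection of a vector, and arrive at an eigenvalue problem for the covariance of the conditional mean. Eq. 6 below is a double maximization of the same kind, with the projection normalized by its Euclidean length. Principal components of a conditional mean also appear in the reduced rank additive regression of Foygel et al. (2012).

None of these ideas is claimed as new. Our contribution is to show that they replace the model-specific calculations in the analysis of MND.

## 3. The Effect of MND on Trivial Indeterminacies

We work under the two assumptions of Zhang and Chan (2008), stated here in the sense in which their proofs use them.

**A1:** After reordering the outputs, $y_j=h_j(s_j)$ for some functions $h_j$, and $E\{y_j\}=0$.

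**A2:** The separation system attains the minimum of $R_{MSE}$ over all outputs satisfying A1.

### 3.1 For Arbitrary Mixtures

Let us begin with a statement that does not involve the form of $\mathcal{F}$. Define

$$
\mathbf{m}_j=E\{\mathbf{x}\mid s_j\}-E\{\mathbf{x}\},\qquad 
\sigma_j=\max_{\|\mathbf{u}\|=1}\sqrt{E\{(\mathbf{u}^T\mathbf{m}_j)^2\}}. \tag{2}
$$

Thus $\sigma_j$ is the standard deviation of a first PC of $\mathbf{m}_j$, and it vanishes exactly when $\mathbf{m}_j=\mathbf{0}$.

**Proposition 1** *The minimum of $R_{MSE}$ over the outputs satisfying A1 is $E\{\|\mathbf{x}-E\{\mathbf{x}\}\|^2\}-\sum_j\sigma_j^2$. Such outputs attain it if and only if, for every $j$ with $\mathbf{m}_j\neq\mathbf{0}$, $y_j$ is a non-zero multiple of a first PC of $\mathbf{m}_j$.*

The proof is given in Appendix A.

### 3.2 For Distorted Source Mixtures

In the first model, each observation is a sum of invertible functions of the individual sources:

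$$
x_i=\sum_{j} f_{ij}(s_j). \tag{3}
$$

**Theorem 1** *Let $\mathbf{x}$ follow Eq. 3, and let A1 and A2 hold. Then each $y_j$ is a non-zero multiple of a first PC of $\mathbf{f}_{*j}(s_j)=[f_{1j}(s_j),\dots,f_{nj}(s_j)]^T$.*

The proof is given in Appendix B.

### 3.3 For Cubic Mixtures

In the second model the sources may interact. They satisfy $E\{s_j\}=0$ and $E\{s_j^2\}=1$, and

$$
x_i=f_i(\mathbf{0})+\sum_j\nabla_{i,j}\,s_j+\frac12\sum_{j,k}\nabla_{i,jk}\,s_js_k+\frac16\sum_{j,k,l}\nabla_{i,jkl}\,s_js_ks_l. \tag{4}
$$

The coefficients are the partial derivatives at the origin of $f_i$, the $i$th component of $\mathcal{F}$. They are therefore symmetric in the indices after the comma. Put

$$
D_{ij}(s_j)=\Big(\nabla_{i,j}+\frac12\sum_{k\ne j}\nabla_{i,jkk}\Big)s_j+\frac12\nabla_{i,jj}\,s_j^2+\frac16\nabla_{i,jjj}\,s_j^3,
$$

and let $\tilde{\mathbf{D}}_{*j}(s_j)$ be the vector $[D_{1j}(s_j),\dots,D_{nj}(s_j)]^T$ minus its mean.

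**Theorem 2** *Let $\mathbf{x}$ follow Eq. 4, and let A1 and A2 hold. Then each $y_j$ is a non-zero multiple of a first PC of $\tilde{\mathbf{D}}_{*j}(s_j)$, unless this vector is identically zero.*

The proof is given in Appendix C.

### 3.4 Remark

The exclusion of the zero vector is tacit in the original statement of Theorem 2, and it cannot be dropped. By Proposition 1, MND places no restriction on $y_j$ when $\mathbf{m}_j=\mathbf{0}$, and this can happen even for an invertible cubic mapping.

For example, take standardized uniform sources and

$$
x_1=s_1,\qquad x_2=s_1s_2+s_3,\qquad x_3=(s_1^2-1)s_2+s_1s_3 .
$$

This mapping is inverted by $s_1=x_1$, $s_2=x_1x_2-x_3$ and $s_3=x_2-s_1s_2$. Here $\mathbf{m}_1=(s_1,0,0)^T$, $\mathbf{m}_2=\mathbf{0}$ and $\mathbf{m}_3=(0,s_3,0)^T$. Consequently $(s_1,h(s_2),s_3)^T$ minimizes $R_{MSE}$ for every $h(s_2)$ with zero mean and finite variance.

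## 4. Conclusion

We have derived both theorems of Zhang and Chan (2008) from the equality case of the Cauchy-Schwarz inequality. The proof also explains their form: after centering, the vectors in the two theorems are the same object, the conditional mean of the observations given one source. The conclusion therefore does not require the nonlinearity to be additive, polynomial or weak. Like the original theorems, it assumes that the sources have already been separated, and it says nothing about non-trivial indeterminacies.

## Appendix A. Proof of Proposition 1

**Proof.** Shifting $\mathbf{x}$ or rescaling an output does not change Eq. 1. So assume that $E\{\mathbf{x}\}=\mathbf{0}$ and that each non-zero $y_j$ has unit variance. By A1 and independence, the non-zero outputs and the constant 1 are orthonormal. The best affine fit to $\mathbf{x}$ is thus the orthogonal projection $\sum_j\mathbf{b}_jy_j$, where $\mathbf{b}_j=E\{\mathbf{x}y_j\}$, and Pythagoras' theorem gives

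$$
R_{MSE}=E\{\|\mathbf{x}\|^2\}-\sum_j\|\mathbf{b}_j\|^2. \tag{5}
$$

Hence we must maximize $\|\mathbf{b}_j\|$ over $y_j$, separately for each $j$.

Since $y_j$ is a function of $s_j$, conditioning on $s_j$ gives $\mathbf{b}_j=E\{\mathbf{m}_jy_j\}$. Take a unit vector $\mathbf{u}$ with $\mathbf{u}^T\mathbf{b}_j=\|\mathbf{b}_j\|$. By the Cauchy-Schwarz inequality and Eq. 2,

$$
\|\mathbf{b}_j\|=E\{(\mathbf{u}^T\mathbf{m}_j)\,y_j\}\;\le\;\sqrt{E\{(\mathbf{u}^T\mathbf{m}_j)^2\}}\;\le\;\sigma_j. \tag{6}
$$

If $\sigma_j=0$, every $y_j$ attains this bound, so let $\sigma_j>0$. If the bound is attained, equality on the right says that $\mathbf{u}^T\mathbf{m}_j$ is a first PC of $\mathbf{m}_j$, and equality on the left says that $y_j=\mathbf{u}^T\mathbf{m}_j/\sigma_j$. Conversely, for any first PC $\mathbf{v}^T\mathbf{m}_j$, the output $y_j=\mathbf{v}^T\mathbf{m}_j/\sigma_j$ satisfies A1 and attains the bound, because $\|\mathbf{b}_j\|\ge\mathbf{v}^T\mathbf{b}_j=\sigma_j$. (Q.E.D)

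## Appendix B. Proof of Theorem 1

**Proof.** By independence, $E\{x_i\mid s_j\}$ is obtained by fixing $s_j$ and averaging over the other sources. In Eq. 3 this gives $f_{ij}(s_j)+\text{const}$. So $\mathbf{m}_j$ is $\mathbf{f}_{*j}(s_j)$ minus its mean. It is non-zero because $f_{ij}$ is invertible and $s_j$ is non-constant, and Proposition 1 applies. (Q.E.D)

## Appendix C. Proof of Theorem 2

**Proof.** Fix $s_j$ in Eq. 4 and average over the other sources.[^1] The terms without $s_j$ together give a constant. A term with $s_j$ averages to zero if some other source occurs in it to the first power. This leaves only $s_j$, $s_j^2$, $s_j^3$, and $s_js_k^2$ for $k\neq j$. The last of these appears three times in the triple sum, so its coefficient is $\frac12\nabla_{i,jkk}$, and it averages to $s_j$. Therefore

$$
E\{x_i\mid s_j\}=D_{ij}(s_j)+\text{const}.
$$

So $\mathbf{m}_j=\tilde{\mathbf{D}}_{*j}(s_j)$, and Proposition 1 applies. (Q.E.D)

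[^1]: No further moment assumption is needed. With $s_j$ fixed, each term containing $s_j$ has degree at most 2 in the other sources and is integrable. By Fubini's theorem $x_i$ is integrable for almost every fixed $s_j$, and hence so is the sum of the remaining terms.

## References

L. Breiman and J.H. Friedman. Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80(391):580–598, 1985.

C.H. Chen and K.C. Li. Can SIR be as popular as multiple linear regression? *Statistica Sinica*, 8:289–316, 1998.

R. Foygel, M. Horrell, M. Drton, and J. Lafferty. Nonparametric reduced rank regression. In *Advances in Neural Information Processing Systems 25*, 2012. Extended version: arXiv:1301.1919.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

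A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

K.C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327, 1991.

A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10:441–451, 1959.

K. Zhang and L. Chan. Minimal nonlinear distortion principle for nonlinear independent component analysis. *Journal of Machine Learning Research*, 9:2455–2487, 2008.
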